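# Distribution-Free Multiscale Change Point Detection on Riemannian Manifolds with Two Randomly Restarted Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in a manifold-valued stream can be detected by comparing two recursive estimates of its Karcher mean. This requires step sizes tuned to the unknown jump and a threshold tuned to the unknown noise. Grid methods avoid step-size tuning in Euclidean space, but they store logarithmically many estimates. We give a randomized detector that stores two iterates and $O(\log(t/\alpha))$ bits at time $t$. It works with any recursive estimator on any Riemannian manifold, and its false alarm probability is at most $\alpha$ for every i.i.d. stream.

Suppose the mean jumps by $\Delta\in[\tau^{-10},\tau^{10}]$ between two i.i.d. segments at time $\tau$, and $N$ samples let the estimator locate each mean within $\Delta/8$ at a fixed confidence level. If $\tau\gtrsim N\log(\log\tau/\alpha)$, the delay is $O(N\log(\tau/\alpha))$ with probability at least $0.9-\alpha$, although $N$ is unknown. With $2r$ iterates, the probability is at least $1-\alpha-10^{-r}$. On Hadamard manifolds with variance at most $\sigma^2$, one has $N=O(1+\sigma^2/\Delta^2)$ whatever the curvature and dimension, and the delay is minimax up to a constant if $\Delta\le\sigma/2$ and $N\le\tau^{0.99}$. We also prove lower bounds for linear recursions and for black-box detectors. The constants are large, and the contribution is theoretical.

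## 1. Introduction

Online change point detection (CPD) asks for an alarm soon after the law of a stream changes, and for none before. When the observations are covariance matrices or subspaces, each stored summary is a large object, and summaries cannot be added or subtracted. Wang, Borsoi & Richard (2024) proposed an economical detector for such data. It runs Riemannian stochastic gradient descent (R-SGD) for a generalized Karcher mean with two step sizes, and thresholds the distance between the two iterates.

Their analysis assumes a bounded domain in a Hadamard manifold and depends on the curvature. It does not give an optimal delay, and the threshold is set by a heuristic. There is also a structural obstacle. Two step sizes fix a time scale, whereas a jump of size $\Delta$ becomes visible on a time scale of order $\Delta^{-2}$. The standard Euclidean remedy keeps one summary per dyadic scale, which gives up the small memory that motivated the method.

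We ask whether two iterates can serve all scales at once, with guaranteed false alarm control and no knowledge of the noise. They can, because two logarithmic costs add instead of multiplying. Confirming a change takes about $\log\tau$ blocks of data at the right scale, but suspecting it takes only one block. There are about $\log\tau$ scales. One iterate can therefore visit them at random, spend a fraction $1/\log\tau$ of its time on each, and stay when it suspects a change. The wait for a visit is of the same order as the confirmation.

Our contributions, all for i.i.d. segments, are as follows:

1. **A general two-iterate framework:** We turn any recursive estimator into a detector whose false alarm probability is at most $\alpha$ for every law (Theorem 4.1). Under the conditions on $\tau$ and $\Delta$ in Corollary 4.3, its delay is $O(N\log(\tau/\alpha))$ with probability at least $0.9-\alpha$. Here $N$ is the unknown sample size that the estimator needs to resolve the jump.

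2. **Limits of bounded memory:** Two iterates attain delays of order $\phi_k2^k$ at the scales $N=2^k$ for every slowly decreasing profile $(\phi_k)$ that exceeds a confidence term and satisfies $\sum_k1/\phi_k\le1$ (Theorem 4.2). For black-box detectors with a bounded number of simultaneous runs, this summability is necessary up to a constant, and so is a positive failure probability (Theorem 4.5). Linear recursions with data-independent coefficients need $\Omega(\log\tau)$ iterates (Theorem 4.4).

3. **Application to specific manifolds:** On Hadamard manifolds, including symmetric positive definite (SPD) matrices, we need only a moment of unknown order $q\in(1,2]$. For small jumps with $N\le\tau^{0.99}$, the delay is minimax up to a factor depending only on $q$ (Theorem 5.1). On the Grassmann manifold we treat concentrated laws, and also non-convex Karcher costs with a known growth constant (Theorem 5.2).

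## 2. Related work

**Online CPD on manifolds:** The detector of Wang et al. (2024) extends NEWMA (Keriven et al., 2020). Wang et al. (2025) reduce its tuning to one step size by using a robust centroid. Boniece et al. (2026) and Zhang et al. (2026) monitor dependent series in metric spaces.

**Unknown jump sizes:** Geometric grids of windows go back to Lai (1995). For sub-Gaussian scalar data with a known scale, Yu et al. (2023) obtain delay $O(\sigma^2\Delta^{-2}\log(\tau/\alpha))$. The closest results to ours are those of Moen (2025) and Kalinke & Gavioli-Akilagun (2025), who obtain delays of this form with $O(\log t)$ stored sums. Functional pruning also has logarithmic expected storage (Romano et al., 2023). We replace $O(\log t)$ summaries by a number that depends only on the desired success probability.

Some procedures already have storage that does not grow with time. Lorden & Pollak (2008) use three registers in an exponential family with known pre-change law, and prove optimality for fixed alternatives. Chen et al. (2022) assume a known pre-change mean and a lower bound on the jump.

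**Reductions and heavy tails:** Shekhar & Ramdas (2023) reduce CPD to confidence sequences, starting one at every time. We need only a point estimator, with no computable error bound. Sankararaman & Narayanaswamy (2023) run one clipped SGD per starting time, given bounds on the variance and the domain. They ask whether multivariate jumps of order $\sqrt{\log(\log\tau/\alpha)/\tau}$ are detectable under finite variance. Our results give this rate for i.i.d. segments. Tang et al. (2026) treat heavy tails and contamination with known tail parameters. Conformal martingales are another route to distribution-free validity (Bhattacharyya & Ramdas, 2026).

**Borrowed ideas:** Repeated sequential tests are classical (Lorden, 1971). So are thresholds from order statistics (Wilks, 1941) and amplification by majority vote (Nemirovsky & Yudin, 1983). Multiscale restarts appear in Luby et al. (1993), and random ones in non-stationary bandits (Auer et al., 2019; Wei & Luo, 2021). Assadi & Wang (2020) save memory in streaming bandits by rejecting most candidates quickly. Our estimator on Hadamard manifolds is the inductive mean of Sturm (2003); see Ohta & Pálfia (2015) for other curvature bounds.

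## 3. Background

Let $\mathcal M$ be a complete connected Riemannian manifold with distance $d$ and exponential map $\exp$. We write $\log_yx$ for the initial velocity of a minimizing geodesic from $y$ to $x$.

A *Hadamard manifold* is simply connected with non-positive curvature. There (Sturm, 2003), $d(x,y)\ge\|\log_mx-\log_my\|$, and for $\eta\in[0,1]$,
$$d^2\big(m,\exp_y(\eta\log_yx)\big)\le(1-\eta)d^2(m,y)+\eta d^2(m,x)-\eta(1-\eta)d^2(x,y).\tag{1}$$

Under non-negative curvature, Toponogov's theorem (Cheeger & Ebin, 1975) gives, for every tangent vector $w$ at $y$,
$$d(x,\exp_yw)\le\|\log_yx-w\|.\tag{2}$$

We also use three Chernoff bounds for a sum $X$ of independent indicators. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(X\ge2\mu+h)\le e^{-h}$. If $\mathbb EX\ge\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

## 4. Proposed method

### 4.1. Problem Background

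The observations $x_1,x_2,\ldots\in\mathcal M$ are independent, with $x_t\sim P_1$ for $t\le\tau$ and $x_t\sim P_2$ for $t>\tau$. Both laws and $\tau$ are unknown. We write $\mathbb P_\tau$ for the joint law of the data and the detector's random choices, and $\mathbb P_\infty$ when there is no change.

A detector flags times, and $\hat t$ is the first flagged time. The interval $(t,t']$ stands for the samples $x_{t+1},\ldots,x_{t'}$. A *block of scale $k$* is an interval $(i2^k,(i+1)2^k]$. We fix a level $\alpha\in(0,1)$.

### 4.2. The algorithm

#### 4.2.1. Online estimation

A *recursive estimator* is a family of measurable maps $A_n:\mathcal M^n\to\mathcal M$, each computed in one pass. One evaluation on consecutive samples is a *run*, and its working memory is an *iterate*. R-SGD is an example, with any cost, retraction and step sizes. Its iterate is one point of $\mathcal M$.

Let $m_1,m_2$ be the targets of the estimator under $P_1,P_2$, for instance their generalized Karcher means. Let $\Delta=d(m_1,m_2)>0$. A positive integer $N$ *resolves the jump* if
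$$P_i^{\otimes n}\big(d(A_n,m_i)>\Delta/8\big)\le2^{-10}\qquad\text{for all }n\ge N,\ i=1,2.\tag{3}$$
Neither $N$ nor $\Delta$ is given to the detector.

#### 4.2.2. An adaptive CPD

Time is cut into epochs $(T,2T]$, with $T\ge2$ a power of two. Put $b=2^{12}$ and, in epoch $T$,
$$\ell_k=\log_2T-k+\Big\lceil\log_2\frac{\log_2T}{\alpha}\Big\rceil,\qquad h_k=24\ell_k,\qquad H_k=2^9h_k .$$
Let $K$ be the largest integer $k\in[0,\log_2T]$ with $8bH_k2^k\le T$. The epoch is *active* if $K$ exists. Every epoch after the first active one is active. In an active epoch,
$$\ell_K\ge\log_2T-K\ge29,\qquad 8bH_K\le2^{\ell_K},\qquad 2^{-\ell_K}\le\alpha/\log_2T.\tag{4}$$

A *profile* assigns to each active epoch numbers $\phi_0\ge\dots\ge\phi_K$ such that
$$\phi_k\ge h_k,\qquad\phi_k\le\tfrac98\phi_{k+1},\qquad\sum_{k=0}^K\frac1{\phi_k}\le1.\tag{5}$$
The *default profile*, which is checked in Appendix A.3, is
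$$\phi_k=24\min\big\{\ell_0,\ \ell_k^2/\ell_K,\ \ell_k\lceil\log_2\log_2T\rceil\big\}.\tag{6}$$
Thresholds take values in the grid $\Gamma=\{2^j:j\in\mathbb Z,\ |j|\le h_0\}\cup\{\infty\}$.

---

**Algorithm 1** One unit (two iterates)

Draw $u$ uniformly from $\{0,\ldots,b-1\}$. In each active epoch $T$, calibrate during the *slot* $(T+uT/b,\ T+(u+1)T/b]$. Then monitor, with the parameters of epoch $T$, until the unit's next slot begins.

**Calibration**

1. Draw $v$ uniformly from $\{1,\ldots,H_K\}$. Run the estimator on the $v$-th block of scale $K$ in the slot. Store the output as the reference $\hat m$.
2. From the midpoint of the slot, for $k=K,\ldots,0$, run the estimator on each of the next $H_k$ blocks of scale $k$. Round the distances from the outputs to $\hat m$ up to $\Gamma$, and let $\xi_k'$ be the $h_k$-th largest. Set $\xi_k=\max_{j\ge k}\xi_j'$.

**Monitoring**

3. A *trial of scale $k$* runs the estimator afresh on successive blocks of scale $k$. A block with output $y$ is *positive* if $d(\hat m,y)>\xi_k$, and *negative* otherwise. After block $i$, the trial ends if fewer than $i/2$ of its blocks were positive. If it survives $h_k$ blocks, it flags the current time and ends.
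4. At each time $t$, after step 3, every $k\le K$ with $2^k\mid t$ independently issues a *request* with probability $1/(b\phi_k)$. The largest requested scale starts a trial, unless a trial of equal or larger scale is in progress. A trial of smaller scale is abandoned.

---

Calibration fits in its slot because $\sum_kH_k2^k\le3H_K2^K\le T/(2b)$. A unit holds the reference, one running iterate and $O(\log(t/\alpha))$ bits (Appendix B).

The detector with $r$ units runs them on the same data with independent random choices. It flags whenever one of them does.

### 4.3. Theoretical analysis

All proofs are in Appendix A.

#### 4.3.1. Performance guarantee

**Theorem 4.1.** *For every manifold, recursive estimator, profile, law $P_1$ and number of units, the expected total number of flagged times under $\mathbb P_\infty$ is at most $\alpha/2$. In particular, $\mathbb P_\infty(\hat t<\infty)\le\alpha/2$.*

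This needs no moments, convexity or uniqueness of the mean. The estimator need not even converge.

**Theorem 4.2.** *Let $\tau\in(T,2T]$ and $\tau^{-10}\le\Delta\le\tau^{10}$. Let $N$ resolve the jump, and put $\kappa=\lceil\log_2N\rceil$. Assume that epochs $T/2$ and $T$ are both active with $K\ge\kappa$. Let $\phi$ be the larger of their two values of $\phi_\kappa$, and assume that $D=5b\phi2^\kappa\le T/b$. Then the detector with $r$ units satisfies*
$$\mathbb P_\tau(\tau<\hat t\le\tau+D)\ge1-\alpha-10^{-r}.$$

The restriction on $\Delta$ comes only from storing the thresholds in few bits.

**Corollary 4.3.** *There is a universal constant $C$ with the following property. Let $N$ resolve the jump, let $\tau\ge16$ and $\tau^{-10}\le\Delta\le\tau^{10}$, and put*
$$\ell_*=\ln\frac{\ln\tau}{\alpha},\qquad\ell=\ell_*+\ln\frac\tau N .$$
*If $\tau\ge CN\ell_*$, the detector with the default profile and $r$ units satisfies, with probability at least $1-\alpha-10^{-r}$,*
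$$0<\hat t-\tau\le CN\min\Big\{\ln\frac\tau\alpha,\ \ \frac{\ell^2}{\ell_*},\ \ \ell\,\ln\ln\tau\Big\}.\tag{7}$$

Taking $r=\lceil\log_{10}(1/\alpha)\rceil$ gives success probability $1-2\alpha$. This is the form of guarantee known for grid methods, now with a number of iterates that does not grow with time.

#### 4.3.2. Lower bounds

Algorithm 1 lets the data decide how long to stay at a scale. The next result shows that linear recursions cannot do without such feedback.

A *linear detector with $s$ iterates* on $\mathbb R$ computes $z_t=F_tz_{t-1}+w_tx_t\in\mathbb R^s$ from $z_0=0$, and flags $t$ when $z_t\in S_t$. The matrices $F_t$, vectors $w_t$ and sets $S_t$ may be random, but are independent of the data. This class contains the Karcher mean detector of Wang et al. (2024) on the line, with any preset step sizes and thresholds. It also contains grids of partial sums.

**Theorem 4.4.** *Let $C\ge1$, $P_1=\mathcal N(0,1)$ and $P_2=\mathcal N(\Delta,1)$. Suppose a linear detector flags at most one time in $(T,3T]$ in expectation under $\mathbb P_\infty$. Suppose also that, for all $\tau\in[T,2T)$ and $\Delta\in[T^{-1/10},1]$, it flags a time in $(\tau,\tau+C\Delta^{-2}\ln T]$ with probability at least $1/2$. If $T\ge T_0(C)$, then*
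$$s\ge\frac{\log_2T}{2048\,C^2}.$$

A *black-box detector with $s$ runs* may be randomized and has unlimited memory. It sees the data only through the outputs of completed runs, which it schedules online. Each sample is read by at most $s$ runs. Our detector with $r$ units is of this type, with $s=r$.

**Theorem 4.5.** *There are a recursive estimator on $\mathbb R$, a law $P_1$, and for each $N$ a law $P_2$ whose jump is resolved by $N$, such that every black-box detector with $s$ runs satisfies the following.*

*(a) Let $T$ be large enough for the given detector, and let $D_0,D_1,\ldots\le T$ be finitely many positive integers. If $\mathbb P_\tau(\tau<\hat t\le\tau+D_k)\ge1/2$ for $N=2^k$, all $k$ and all $\tau\in[T,2T)$, then $\sum_k2^k/D_k\le16s$.*

*(b) For each integer $C\ge1$ and infinitely many $T$, there are $\tau\in[T,2T)$ and $N\le\sqrt T$ with*
$$\mathbb P_\tau(\tau<\hat t\le\tau+CN\log_2T)\le1-\tfrac12(8Cs^2)^{-s}.$$

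Part (a) is a converse to the summability condition in (5). Part (b) shows that no black-box detector can replace the term $10^{-r}$ by anything smaller than $e^{-O(r\log 2r)}$.

## 5. Application to specific manifolds

For the Karcher cost $d^2$, R-SGD with step size $1/(2j)$ is the inductive mean:
$$y_1=x_1,\qquad y_j=\exp_{y_{j-1}}\big(j^{-1}\log_{y_{j-1}}x_j\big),\qquad A_n=y_n.\tag{8}$$
With (8) and the default profile, the only inputs of the detector are $\alpha$ and $r$.

### 5.1. The manifold of SPD matrices

With the affine-invariant metric, the SPD matrices form a Hadamard manifold. The update (8) reads
$$y\mapsto y^{1/2}(y^{-1/2}x_jy^{-1/2})^{1/j}y^{1/2}.$$

For $q\in(1,2]$, let $\mathcal P(q,\sigma)$ be the set of laws having a point $m$ with $\mathbb E\log_mx=0$ and $\mathbb E\,d^q(x,m)\le\sigma^q$. This point is the Karcher mean. For $q=2$, the second condition bounds the Karcher variance.

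**Theorem 5.1.** *Let $\mathcal M$ be any Hadamard manifold of positive dimension.*

*(a) If $P_1,P_2\in\mathcal P(q,\sigma)$, the estimator (8) resolves the jump with*
$$N=\Big\lceil\big(2^{11}(8\sigma/\Delta)^q\big)^{1/(q-1)}\Big\rceil .$$

*(b) Let $\Delta\le\sigma/2$ and $\nu=(2\Delta^q/\sigma^q)^{1/(q-1)}$. Take any detector, with any memory, such that $\mathbb P_\infty(\hat t<\infty)\le\alpha$ on $\mathcal P(q,\sigma)$. Let $D\le T$ be an integer. Suppose $\mathbb P_\tau(\tau<\hat t\le\tau+D)\ge1/2$ for all $\tau\in[T,2T)$ and all pairs in $\mathcal P(q,\sigma)$ with jump $\Delta$. Then*
$$D\ge\max\Big\{\frac1{3\nu}\ln\frac{\nu T}{8\alpha},\ \frac1{2\nu}\ln\frac1{8\alpha}\Big\}.\tag{9}$$
*For $q=2$, there are infinitely many epochs $T$, not depending on $\Delta$, for which (9) holds with $\alpha/\log_2T$ in place of $\alpha$.*

For $\Delta\le\sigma/2$, the quantities $N$ and $1/\nu$ agree up to a factor depending only on $q$. Hence (7) is minimax up to such a factor when $N\le\tau^{0.99}$, although the detector knows neither $q$ nor $\sigma$. Curvature, dimension and diameter do not enter.

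For $q=2$ and along the epochs in (b), more is true. The lower bound has order $N\ell$, so (7) is within a factor $O(\ln\ln\tau)$ of it throughout the range of Corollary 4.3. The warm-up condition $\tau\gtrsim N\ell_*$ is also necessary for a delay of at most $T$. In this sense, being recursive costs the detector only a constant factor in warm-up time.

### 5.2. The Grassmann manifold

Let $\mathcal G$ be the manifold of subspaces of $\mathbb R^p$ of a fixed dimension. The distance is the Euclidean norm of the principal angles. The curvature lies in $[0,2]$ and the injectivity radius is $\pi/2$ (Bendokat et al., 2024). Let $m_i$ be a global minimizer of $f_i(m)=\mathbb E_{P_i}d^2(x,m)$.

**Theorem 5.2.** *(a) Suppose each $P_i$ is supported in a ball of radius $1/4$ and $f_i(m_i)\le\sigma^2$. Then (8) resolves the jump with $N=\lceil2^{18}\sigma^2/\Delta^2\rceil$.*

*(b) For each $\mu\in(0,1]$, there is a recursive estimator whose iterate consists of three points and $O(1)$ scalars, with the following property. If $f_i(m)-f_i(m_i)\ge\mu\,d^2(m,m_i)$ for all $m\in\mathcal G$ and $i=1,2$, it resolves the jump with $N\le C(\mu,p)/\Delta^2$.*

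Part (b) allows full support, mass on the cut locus and many local Karcher means. In both cases, Corollary 4.3 converts $N$ into a delay bound.

## 6. Discussion

Comparing two recursive estimates is enough for multiscale detection, provided that their restarts are random and respond to the data. The geometry then enters only through the sample size $N$ of the estimator. The main limitations are the following:

- The constants are very large, and we report no experiments. Algorithm 1 establishes what is possible and is not ready for use as written.
- The delay is bounded in probability, not in expectation. A unit may absorb a change into its next calibration and never flag it.
- The segments must be i.i.d. Features computed on overlapping windows are not covered.
- Optimality is claimed only over the classes and ranges in Section 5.1. Theorems 4.4 and 4.5 concern their stated models.
- The estimator in Theorem 5.2(b) needs $\mu$, and its constant is exponential in the dimension.

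## References

Afsari, B. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139, 2011.

Assadi, S. and Wang, C. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

Bendokat, T., Zimmermann, R., and Absil, P.-A. A Grassmann manifold handbook. *Adv. Comput. Math.*, 50, 2024.

Bhattacharyya, S. and Ramdas, A. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.

Boniece, B. C., Horváth, L., and Trapani, L. Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422, 2026.

Cheeger, J. and Ebin, D. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

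Chen, Y., Wang, T., and Samworth, R. J. High-dimensional, multiscale online changepoint detection. *J. R. Stat. Soc. B*, 84, 2022.

Kalinke, F. and Gavioli-Akilagun, S. Optimal online change detection via random Fourier features. arXiv:2505.17789, 2025.

Keriven, N., Garreau, D., and Poli, I. NEWMA: a new method for scalable model-free online change-point detection. *IEEE Trans. Signal Process.*, 68, 2020.

Lai, T. L. Sequential changepoint detection in quality control and dynamical systems. *J. R. Stat. Soc. B*, 57, 1995.

Lorden, G. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42, 1971.

Lorden, G. and Pollak, M. Sequential change-point detection procedures that are nearly optimal and computationally simple. *Sequential Anal.*, 27, 2008.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47, 1993.

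Moen, P. A. J. A grid-based methodology for fast online changepoint detection. arXiv:2504.09573, 2025.

Nemirovsky, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Ohta, S. and Pálfia, M. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var. PDE*, 54, 2015.

Rodomanov, A. and Nesterov, Y. Smoothness parameter of power of Euclidean norm. *J. Optim. Theory Appl.*, 185, 2020.

Romano, G., Eckley, I., Fearnhead, P., and Rigaill, G. Fast online changepoint detection via functional pruning CUSUM statistics. *JMLR*, 24, 2023.

Sankararaman, A. and Narayanaswamy, B. Online heavy-tailed change-point detection. *UAI*, 2023.

Shekhar, S. and Ramdas, A. Reducing sequential change detection to sequential estimation. arXiv:2309.09111, 2023.

Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

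Tang, E. Y. N., Chen, Y., Li, M., and Yu, Y. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.

Wang, X., Borsoi, R. A., and Richard, C. Non-parametric online change point detection on Riemannian manifolds. *ICML*, 2024.

Wang, X., Borsoi, R., Breloy, A., and Richard, C. Riemannian change point detection on manifolds with robust centroid estimation. arXiv:2508.18045, 2025.

Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

Wilks, S. S. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 12, 1941.

Yu, Y., Madrid Padilla, O. H., Wang, D., and Rinaldo, A. A note on online change point detection. *Sequential Anal.*, 42, 2023.

Zhang, Y., Kutta, T., and Shao, X. Online change-point monitoring for object-valued time series. arXiv:2609.10889, 2026.

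## A. Proofs of the main results

A *configuration* is a triple $(T,u,v)$. For a fixed configuration, the reference, the thresholds and the signs of all later blocks are functions of the data alone.

A *pair* $(t,k)$ consists of a scale $k\le K$ and a multiple $t$ of $2^k$ at or after the end of the slot. Its *potential trial* is the trial of scale $k$ started at $t$ and never interrupted. Every actual trial is an initial part of a potential trial.

### A.1. Theorem 4.1

Fix a configuration whose slot has law $P_1$. Call scale $k$ *valid* if, given the data in the slot, a fresh $P_1$-block of scale $k$ is positive with probability at most $2^{-8}$.

**Lemma A.1.** *Scale $k$ is valid with probability at least $1-e^{-h_k/4}$.*

*Proof.* Condition on $\hat m$, which is independent of the second half of the slot. Let $g$ be the rounded distance for a fresh block. Let $z$ be the least element of $\Gamma$ with $\mathbb P(g>z)\le2^{-8}$. By minimality, $\mathbb P(g\ge z)>2^{-8}$.

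The scale is valid if $\xi'_k\ge z$. Otherwise, fewer than $h_k$ of the $H_k$ calibration values are at least $z$. Their expected number exceeds $2h_k$, so this has probability at most $e^{-h_k/4}$. ∎

A potential trial flags only if at least half of its $h_k$ blocks are positive. Under $\mathbb P_\infty$, this has probability at most
$$e^{-h_k/4}+2^{h_k}(2^{-8})^{h_k/2}\le2\cdot2^{-8\ell_k}.$$

Epoch $T$ has $bH_K\le2^{\ell_k}/8$ configurations. Their monitoring periods lie in $(T,4T]$, which contains $3T2^{-k}\le3\cdot2^{\ell_k}$ multiples of $2^k$. By (4), the expected number of flagging potential trials from this epoch is at most
$$\sum_{k\le K}2^{-6\ell_k}\le2\cdot2^{-6\ell_K}\le\frac{\alpha}{4(\log_2T)^2}.$$
The sum over epochs is less than $\alpha/2$. Each flagged time, from any unit, is the end of one of these potential trials. ∎

### A.2. Theorem 4.2

Put $\varepsilon=\Delta/8$. For each offset $u$, consider the last slot with that offset that ends by time $\tau$. It belongs to an epoch $T'\in\{T/2,T\}$, and the parameters below are those of $T'$. Put $W=4b\phi_\kappa2^\kappa$.

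We first show that the data are favorable for all offsets at once. We then condition on the data, which makes the units independent.

**Step 1: references and thresholds.** Call $v$ *accurate* if its reference satisfies $d(\hat m,m_1)\le\varepsilon$. The $H_K$ possible references are independent. Since $2^K\ge N$, at most $h_K/2$ are inaccurate in expectation. Except with probability $e^{-h_K}$, at most $2h_K$ are inaccurate, which is a fraction $2^{-8}$.

Fix an accurate $v$ and a scale $k\ge\kappa$. By (3), each calibration distance exceeds $2\varepsilon$ with probability at most $2^{-10}$. Except with probability $e^{-h_k/6}$, fewer than $h_k$ of them do.

We have $2^{h_0}\ge(\tau/4)^{24}\ge4\tau^{10}$, so $2\varepsilon$ lies within the range of $\Gamma$, and rounding at most doubles it. Together with Lemma A.1, this gives:

**(G1)** All scales are valid, and $\xi_k\le4\varepsilon$ for $k\ge\kappa$.

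The failure probability is at most $\sum_k(e^{-h_k/4}+e^{-h_k/6})$. In Steps 2 and 3 we condition on slot data for which $v$ is accurate and (G1) holds.

**Step 2: trials in progress at the change.** Call a pair $(t,k)$ *live* if $t<\tau$ and its potential trial has not ended by time $\tau$. We claim that, except with probability $4\cdot2^{-h_K}$:

**(G2)** $\sum_{(t,k)\text{ live}}1/\phi_k\le16$.

Let $\tau_k$ be the largest multiple of $2^k$ not exceeding $\tau$, and write $t=\tau_k-i2^k$. By (5), the pairs with $i\le3$ contribute at most $4$.

Let $i\ge4$. If the pair is live, at least $i/2$ of the $i$ blocks in $(t,\tau_k]$ are positive. After the last $\lfloor i/4\rfloor$ blocks are discarded, at least $i/4$ positive blocks remain. Call this last event $E_{k,i}$. By validity,
$$\mathbb P(E_{k,i})\le2^i(2^{-8})^{i/4}=2^{-i}.$$

Different scales read the same data, so we group the events by their distance from $\tau$. Let $Z_l$ count the events $E_{k,i}$ that occur with $2^l\le i2^k<2^{l+1}$, where $2\le l\le\log_2\tau$. We have $\lfloor i/4\rfloor\ge i/8$ and $(i+1)2^k\le2^{l+1}$. Hence $Z_l$ depends only on samples $x_j$ with $2^{l-3}\le\tau-j<2^{l+1}$. The variables $Z_l$ in one residue class modulo $4$ are therefore independent.

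For fixed $l$, each $i$ occurs with at most one $k$. Thus, for an integer $z\ge1$, the event $Z_l\ge z$ requires some $E_{k,i}$ with $i\ge z+3$. It follows that $\mathbb P(Z_l\ge z)\le2^{-z-2}$, and
$$\mathbb E(3/2)^{Z_l}\le1+\sum_{z\ge1}\tfrac12(3/2)^{z-1}2^{-z-2}=\tfrac54 .$$

A pair counted by $Z_l$ has $k\le\min(l,K)$, so its weight $1/\phi_k$ is at most $w_l=1/\phi_{\min(l,K)}$. We have $h_Kw_l\le1$. Since $\tau\le4T'$,
$$\sum_lw_l\le1+\frac{\log_2T'+2-K}{\phi_K}\le2 .$$
Jensen's inequality gives $\mathbb E(3/2)^{h_Kw_lZ_l}\le(5/4)^{h_Kw_l}$. Within one residue class, Markov's inequality now yields
$$\mathbb P\Big(\sum_lw_lZ_l\ge3\Big)\le\big((5/4)^2(2/3)^3\big)^{h_K}\le2^{-h_K}.$$
Adding the four classes proves the claim.

**Step 3: trials after the change.** Let $\kappa\le k\le\min(K,\kappa+10)$. A post-change block of scale $k$ has its output within $\varepsilon$ of $m_2$ with probability at least $1-2^{-10}$. That output is at distance at least $6\varepsilon>\xi_k$ from $\hat m$, so the block is positive.

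The potential trials of scale $k$ that start in $[\tau,\tau+W)$ can read at most $J_k=W2^{-k}+h_k$ blocks in total. Except with probability $e^{-h_k}$, at most $2^{-9}J_k+h_k$ of these blocks are negative.

Call such a pair *failing* if its potential trial ends without a flag. Take the earliest failing pair and the blocks it reads. More than half of them are negative. Repeat with the earliest failing pair that starts at or after the end of those blocks, and continue. The resulting stretches are disjoint, and they contain the first block of every failing pair. We obtain:

**(G3)** For each such $k$, at most $2^{-8}J_k+2h_k$ pairs are failing.

**Step 4: union bound.** For one configuration, the failure probabilities of (G1)–(G3) add up to at most $8e^{-4\ell_K}$. Summing over $v$ and including the count of inaccurate references gives, for one offset, at most
$$9H_Ke^{-4\ell_K}\le\frac{\alpha}{2b},$$
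by (4). So with probability at least $1-\alpha/2$, the following holds for every offset: at most a fraction $2^{-8}$ of the values $v$ are inaccurate, and every accurate $v$ satisfies (G1)–(G3). Fix such data.

**Step 5: the random choices of one unit.** Since $D\le T/b$, the interval $(\tau,\tau+D]$ meets the slots of at most two offsets. Except with probability $2/b+2^{-8}$, the unit monitors throughout this interval with an accurate reference from the slot considered above.

Regard all requests as drawn in advance. By (5),
$$\frac{W2^{-\kappa-i}}{b\phi_{\kappa+i}}\le4(9/16)^i\qquad(i\ge0).$$
We exclude four events.

1. A live pair is requested. By (G2), this has probability at most $16/b$.
2. No request of scale $\kappa$ occurs in $[\tau,\tau+W)$. There are at least $4b\phi_\kappa-1$ opportunities, so the probability is at most $0.0184$.
3. A request of scale above $\kappa+10$ occurs in this window. The probability is at most $4\sum_{i\ge11}(9/16)^i+1/b\le0.0164+1/b$.
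4. A failing pair is requested. By (G3), the probability is at most $2^{-8}\cdot4\cdot\frac{16}7+23/b\le0.0358+23/b$.

Outside these events, let $t^*\in[\tau,\tau+W)$ be the first time with a request of scale at least $\kappa$. Let $k\le\kappa+10$ be the largest scale requested then. Any trial in progress started at or after $\tau$, so its scale is below $\kappa$. Hence the trial $(t^*,k)$ starts, and it flags unless it is abandoned.

Requests after $t^*$ are independent of those up to $t^*$. The probability that a larger scale interrupts the trial is therefore at most
$$\sum_{i\ge1}\frac{h_k2^{-i}+1}{b\phi_{k+i}}\le\frac1b\Big(\sum_{i\ge1}(9/16)^i+1\Big)\le\frac3b .$$
If it is not interrupted, it flags at time
$$t^*+h_k2^k\le\tau+W+\phi_\kappa2^{\kappa+10}\le\tau+D .$$
The unit thus fails with probability at most
$$2^{-8}+0.0184+0.0164+0.0358+45/b<0.1 .$$

Given the data, the units are independent, so $\mathbb P_\tau(\hat t>\tau+D)\le\alpha/2+10^{-r}$. Finally, $\mathbb P_\tau(\hat t\le\tau)=\mathbb P_\infty(\hat t\le\tau)\le\alpha/2$ by Theorem 4.1. ∎

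### A.3. Corollary 4.3

We first check that (6) is a profile. Each of its three sequences is non-increasing and at least $\ell_k$. Their consecutive ratios are at most $(30/29)^2<9/8$. Their reciprocals sum to at most $1$, $2$ and $1$, respectively, because
$$K+1\le\ell_0,\qquad\sum_{j\ge\ell_K}j^{-2}\le\frac2{\ell_K},\qquad\sum_k\frac1{\ell_k}\le\sum_{j=29}^{\log_2T}\frac1j\le\ln\log_2T .$$
Thus $\sum_k1/\phi_k\le4/24$, and (5) holds.

Let $T'\in\{T/2,T\}$, $y=T'2^{-\kappa}$ and $a=\lceil\log_2((\log_2T')/\alpha)\rceil$. Then $\tau/(8N)\le y\le\tau/N$. Moreover $\ell_\kappa=\log_2y+a$, and $a$ is comparable to $\ell_*$. By choosing $C$ large, we make $y/a$ exceed any prescribed constant.

It follows that $8bH_\kappa\le y$. So the epoch is active and $K\ge\kappa$. Since $\ell_K\ge a$, it also follows that
$$\phi_\kappa\le\frac{24(\log_2y+a)^2}{a}\le48\big((\log_2y)^2+a\big)\le\frac{y}{5b^2}.$$
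Hence $D\le T/b$, and Theorem 4.2 applies.

Finally, $D\le10b\phi N$. The bounds $\ell_0=O(\ln(\tau/\alpha))$, $\ell_\kappa=O(\ell)$ and $\ell_K=\Omega(\ell_*)$ give (7). ∎

### A.4. Theorem 4.4

Let $\omega$ denote the random coefficients and sets. Given $\omega$, the vector $z_t$ is a linear function of $(x_1,\ldots,x_t)$ of rank at most $s$. Let $\Pi_t$ be the orthogonal projection onto its row space, and put
$$I(\tau,t)=\|\Pi_t\mathbf 1_{(\tau,t]}\|^2 .$$

This quantity has two properties. First, the row space at time $t$ lies in the span of the previous row space and the $t$-th coordinate vector. Therefore
$$I(\tau,\tau)=0,\qquad I(\tau,t)\le I(\tau,t-1)+1.\tag{10}$$
Second, Hardy's inequality states that $\sum_jj^{-2}(a_1+\dots+a_j)^2\le4\sum_ja_j^2$. Applied to an orthonormal basis of the row space, read backwards from $t$, it gives
$$\sum_{j=1}^tj^{-2}I(t-j,t)\le4s.\tag{11}$$

Let $n$ be a power of two in $[C\ln T,T^{1/5}]$. Put $\Delta^2=C\ln T/n$ and $\theta=1/(2C)$. This $\Delta$ is in the assumed range, and the allowed delay is $n$.

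Let $p_t(\omega)=\mathbb P_\infty(z_t\in S_t\mid\omega)$. The likelihood ratio of the projected data has second moment $e^{\Delta^2I(\tau,t)}$ under $\mathbb P_\infty$. If $I(\tau,t)\le\theta n$, the Cauchy–Schwarz inequality gives
$$\mathbb P_\tau(z_t\in S_t\mid\omega)\le T^{1/4}\sqrt{p_t(\omega)} .$$

Draw $\tau$ uniformly from $[T,2T)$. The probability of a flag at some $t\in(\tau,\tau+n]$ with $I(\tau,t)\le\theta n$ is at most
$$\frac nT\,T^{1/4}\sum_{T<t\le3T}\sqrt{\mathbb Ep_t}\le\sqrt2\,nT^{-1/4}\le\frac14$$
for large $T$. So with probability at least $1/4$, some $t\in(\tau,\tau+n]$ has $I(\tau,t)>\theta n$. On this event, (10) gives $\sum_{j\le n}I(\tau,\tau+j)\ge(\theta n)^2/2$. Thus
$$\frac1T\sum_{T\le\tau<2T}\ \sum_{j\le n}\frac{\mathbb E\,I(\tau,\tau+j)}{n^2}\ge\frac{\theta^2}8 .$$

For large $T$, there are at least $(\log_2T)/6$ admissible values of $n$. Sum over them, using $\sum_{n\ge j}n^{-2}\le\frac43j^{-2}$ for powers of two. Regroup by $t=\tau+j\in(T,3T]$ and apply (11). The result is
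$$\frac43\cdot2\cdot4s\ge\frac{\theta^2\log_2T}{48},$$
which is the claim. ∎

### A.5. Theorem 4.5

Let $A_n=x_1$ if $x_1=\dots=x_n\ge1+1/n$, and $A_n=0$ otherwise. Let $P_1=\delta_0$ and $P_2=\delta_{1+1/N}$. Then $N$ resolves the jump.

Every run outputs $0$ unless it has length at least $N$ and lies entirely after $\tau$. Let $R(\tau,N,D)$ be the event that a completed run of length at least $N$ lies in $(\tau,\tau+D]$. Using the same random choices with and without the change gives
$$\mathbb P_\tau(\tau<\hat t\le\tau+D)\le\mathbb P_\infty(R(\tau,N,D))+\mathbb P_\infty(\tau<\hat t<\infty).\tag{12}$$
The last term tends to $0$ as $\tau\to\infty$.

We now work under $\mathbb P_\infty$. A completed run on $(t_0,t_1]$ has *residual* $t_1-t$ at each time $t\in[t_0,t_1)$. At any time, at most $s$ runs have a residual. On $R(\tau,N,D)$, some residual lies in $(N/2,N]$ for at least $N/2$ times in $[\tau,\tau+D)$.

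**(a)** For large $T$, (12) gives $\mathbb P_\infty(R(\tau,2^k,D_k))\ge1/4$. Sum over $\tau\in[T,2T)$, noting that each time is counted at most $D_k$ times. The expected number of times in $[T,3T)$ with a residual in $(2^{k-1},2^k]$ is then at least $T2^k/(8D_k)$. These ranges are disjoint, so the sum over $k$ is at most $2Ts$.

**(b)** For an integer $\lambda$, put
$$Q=2^\lambda,\quad T=Q^{4s},\quad L=C\log_2T=4Cs\lambda,\quad\gamma=\frac1{8Cs^2},\quad\beta=\frac{\gamma^s}2 .$$
Suppose the conclusion fails for arbitrarily large $\lambda$. Along these values, (12) gives
$$\mathbb P_\infty(R(t,N,LN))\ge1-\beta-o(1)\tag{13}$$
for all $t\in[T,2T)$ and $N\le\sqrt T$.

Let $a_i=Q^{2(s-i)+1}$ for $1\le i\le s$. Let $B_i(t)$ be the event that, for each $j\le i$, some residual at time $t$ lies in $(a_j,Qa_j]$. Let $p_i=\mathbb P(B_i(t))$, where $t$ is independent and uniform on $[T,2T)$. Thus $p_0=1$.

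Fix $i<s$ and $N=2^ja_{i+1}$ with $1\le j\le\lambda$. We first show that $B_i$ usually persists for $LN$ steps. This is trivial for $i=0$. For $i\ge1$, suppose $B_i$ holds at $t$ but fails somewhere in $[t,t+LN)$. Then some residual at $t$ lies in $(a_{i'},a_{i'}+LN]$ for an $i'\le i$.

Such a run reads at least $a_i$ samples in $(T,3T]$, so there are at most $2Ts/a_i$ such runs. Each accounts for at most $sLN$ values of $t$. The probability of non-persistence is thus at most $2s^2LN/a_i\le2s^2L/Q=o(1)$.

By (13), with probability at least $p_i-\beta-o(1)$, the event $B_i$ holds throughout $[t,t+LN)$ and $R(t,N,LN)$ occurs. In that case, a residual lies in $(N/2,N]$ for at least a fraction $1/(2L)$ of this window. A shift by at most $LN$ changes the law of $t$ by at most $LN/T=o(1/L)$ in total variation. Therefore
$$\mathbb P\big(B_i(t)\text{ holds and a residual at }t\text{ lies in }(N/2,N]\big)\ge\frac{p_i-\beta-o(1)}{2L}.$$

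Each of these $\lambda$ events implies $B_{i+1}(t)$, and at most $s$ of them hold at once. Hence
$$p_{i+1}\ge\frac{\lambda}{2Ls}\big(p_i-\beta-o(1)\big)=\gamma\big(p_i-\beta-o(1)\big).$$
Since $\gamma\le1/8$, iteration gives $p_s\ge\gamma^s-\beta/7-o(1)$.

On $B_s(t)$, there are $s$ runs that continue for more than $Q>L$ steps. No further run fits in $(t,t+L]$. So (13) with $N=1$ gives $p_s\le\beta+o(1)$. This contradicts $\gamma^s=2\beta$. ∎

### A.6. Theorem 5.1

**(a)** Let $m$ be the mean. Combining (1) with $d(x,y)\ge\|\log_mx-\log_my\|$ gives
$$j\,d(m,y_j)\le\|(j-1)\log_my_{j-1}+\log_mx_j\|.$$

In a Euclidean space, the map $a\mapsto\|a\|^{q-2}a$ is $(q-1)$-Hölder with constant $2^{2-q}$ (Rodomanov & Nesterov, 2020). Integrating along a segment yields
$$\|a+w\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,w\rangle+2\|w\|^q .$$
Take $a=(j-1)\log_my_{j-1}$ and $w=\log_mx_j$. The middle term has mean zero. By induction, $\mathbb E\,(n\,d(m,y_n))^q\le2n\sigma^q$. Markov's inequality gives
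$$\mathbb P\big(d(m,y_n)>\Delta/8\big)\le2(8\sigma/\Delta)^qn^{1-q},$$
which proves (a).

**(b)** Identify a geodesic line with $\mathbb R$. The Karcher mean of a law on this line is its ordinary mean. Since $\Delta\le\sigma/2$, we have $\nu\le1/2$. Take
$$P_1=(1-\nu)\delta_0+\nu\delta_{\Delta/\nu},\qquad P_2=\delta_0 .$$
The jump is $\Delta$. The $q$-th central moment of $P_1$ is at most $2\Delta^q\nu^{1-q}=\sigma^q$. Also, $\mathbb E_{P_1}(dP_2/dP_1)^2=(1-\nu)^{-1}\le e^{2\nu}$.

Let $\alpha_T=\mathbb P_\infty(T<\hat t\le2T)\le\alpha$. The interval $(T,2T]$ contains at least $T/(2D)$ disjoint windows of length $D$. One of them, $(\tau,\tau+D]$, contains $\hat t$ with $\mathbb P_\infty$-probability at most $2D\alpha_T/T$. The Cauchy–Schwarz inequality gives
$$\frac14\le\frac{2D\alpha_T}{T}\,e^{2\nu D}.$$
Using $\nu D\le e^{\nu D}$ gives the first bound in (9). Using $D\le T$ gives the second.

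For $q=2$, take instead $P_1=\mathcal N(0,\sigma^2)$ and $P_2=\mathcal N(\Delta,\sigma^2)$. The second moment of the likelihood ratio is $e^{\Delta^2/\sigma^2}\le e^{2\nu}$. Now $P_1$ does not depend on $\Delta$, and $\sum_j\alpha_{2^j}\le\alpha$. Hence $\alpha_{2^j}\le\alpha/j$ for infinitely many $j$. ∎

### A.7. Theorem 5.2

Write $f$ and $m$ for the cost and the minimizer of either law.

**(a)** The ball is convex, so it contains all iterates. It also contains $m$, and $\mathbb E\log_mx=0$ (Afsari, 2011). Distances in the ball are at most $1/2$. By Hessian comparison, $\frac12d^2(x,\cdot)$ is strongly convex there with modulus $2^{-1/2}\cot(2^{-1/2})>3/4$. Consequently, for $y$ in the ball,
$$\langle\mathbb E\log_yx,\log_ym\rangle\ge\tfrac34d^2(y,m).$$

Applying (2) at $m$ gives $f(y)\le\sigma^2+d^2(y,m)$. Applying (2) at $y_{n-1}$ then shows that $e_n=\mathbb E\,d^2(y_n,m)$ satisfies
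$$e_n\le\Big(1-\frac3{2n}+\frac1{n^2}\Big)e_{n-1}+\frac{\sigma^2}{n^2}.$$
We have $e_1\le\sigma^2$ and $e_2\le3\sigma^2/4$. Induction for $n\ge3$ gives $e_n\le4\sigma^2/n$. Markov's inequality finishes the proof.

**(b)** We first bound the growth of $f$ from above. Let $w=\log_my$ and $y'=\exp_m(-w)$. By (2) and the parallelogram identity, $f(y)+f(y')\le2f(m)+2\|w\|^2$. Since $f(y')\ge f(m)$,
$$f(y)-f(m)\le2d^2(y,m).\tag{14}$$

Let $R$ be the diameter of $\mathcal G$. The estimator starts from a fixed center and performs stages $i=0,\ldots,I-1$, with radius $\rho=R2^{-i}$.

At a center $c$, the candidates are the points $\exp_cw$ with $\|w\|\le2\rho$, where $w$ ranges over a cubic lattice of mesh $\frac\rho4\sqrt{\mu/\dim\mathcal G}$ in a measurably chosen orthonormal frame. Their number $J$ depends only on $\mu$ and the dimension.

Put $c_0=\lceil2^{22}J\mu^{-2}\rceil$. For each candidate $y$ in turn, average $d^2(x,y)-d^2(x,c)$ over $n_i=c_02^{i+I}$ fresh samples. The candidate with the smallest average becomes the next center, and the last center is the output. Only the center, the current candidate and the best candidate are stored, together with two averages and some counters.

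Each averaged variable is bounded by $4R\rho$ in absolute value. By Chebyshev's inequality, an average errs by more than $\mu\rho^2/16$ with probability at most $2^{12}4^i/(\mu^2n_i)$. The sum over candidates and stages is at most $2^{-10}$.

Suppose no such error occurs and $d(c,m)\le\rho$. By (2), some candidate lies within $\rho\sqrt\mu/8$ of $m$. By (14), its excess cost is at most $\mu\rho^2/32$. The selected candidate therefore has excess cost at most $\mu\rho^2/32+\mu\rho^2/8<\mu\rho^2/4$. The growth assumption places it within $\rho/2$ of $m$.

By induction, the output is within $R2^{-I}$ of $m$ with probability at least $1-2^{-10}$. At most $Jc_04^I$ samples are used. Given $n$, choose the largest $I\ge0$ with $Jc_04^I\le n$, and output the initial center if there is none. Then (3) holds with $N=\lceil256Jc_0R^2/\Delta^2\rceil$. ∎

## B. Computational complexity

For each sample, a unit performs at most one estimator update and one distance evaluation. Between samples, it stores the reference, the running iterate and the following discrete data.

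**Order statistics.** Calibration handles one scale at a time and keeps only the $h_k$ largest rounded distances seen so far. They form a multiset of at most $h_0$ elements of $\Gamma$, and $|\Gamma|=2h_0+2$. Writing the multiplicities in unary, with one separator per grid element, takes at most $3h_0+2$ bits.

**Thresholds.** The sequence $\xi_0\ge\dots\ge\xi_K$ is monotone, so its multiset of values determines it. Since $K+1\le h_0$, the same encoding takes at most $3h_0+2$ bits.

**Counters.** The time, the indices $u$ and $v$, the current scale and the block counts take $O(\log(t/\alpha))$ bits. The default profile is recomputed from (6) when needed.

Since $h_0=O(\log(t/\alpha))$, a unit stores two iterates and $O(\log(t/\alpha))$ bits. For fixed $\alpha$, these bits are a constant multiple of those needed to record the current time.
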